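\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{Run-off and Portfolio Selection in Insurance: An exact Sharpe Ratio Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Taflin's quadratic insurance portfolio model is studied for markets with run-off, whose expected results may depend on the past. Each new contract is supposed to be conditionally uncorrelated with the earlier ones, and all conditional Sharpe ratios over the remaining horizon are supposed to be at most $S.$ The best horizon-independent lower bound on the standard deviation of the final result, relative to the norm of the portfolio, is proved to be $\max(0,\,2-(S+\sqrt{1+S^{2}})^{2}).$ It vanishes from $S=1/\sqrt{8}$ on. Below this value an optimal non-negative portfolio of finite norm exists even on an infinite horizon. Above it, existence fails in a market with bounded results and a run-off of bounded length. For independent underwriting years the best constant is also found, and it is positive for all $S.$ In that case, if a Lagrange multiplier exists and $1+S^{2}\leq 2/\sqrt{e},$ the portfolios given by Taflin's iteration converge. This bound cannot be raised.
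\end{abstract}

\section{Introduction}
\label{Intro}
In the model of Taflin \cite{T1} an insurer writes, at each date $k=0,\ldots,n-1,$ amounts $\eta(k)\in\mathbb{R}^{N}$ of $N$ types of contracts, using the information available at that date. The unit contracts have final results $u(k)\in\mathbb{R}^{N}.$ These may become known only after a run-off of many periods, during which new business is written. The expectation of the final result $U(\eta)=\sum_{k}\eta(k)\cdot u(k)$ is maximized under linear constraints ($C_{3}$) on the annual returns on equity and under the following two constraints, whose labels we keep:
\begin{itemize}
\item $C_{4}$) $\Var U(\eta)\leq\sigma^{2},$ for a given $\sigma>0$
\item $C_{6}$) all components of all $\eta(k)$ are non-negative.
\end{itemize}
The solution of this problem rests on one estimate, Theorem 2.3 of \cite{T1}:
\begin{equation}
 \Var U(\eta)\geq c^{2}\|\eta\|^{2},\quad c>0,
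 \label{coerc}
\end{equation}
where $\|\eta\|$ is an $L^{2}$-norm. It is obtained there for a fixed horizon, under independence hypotheses, and with a constant coming from a compactness argument. Both \cite{T1} and its companion \cite{T2} state that these hypotheses, which rule out cyclic markets, can be much weakened. The purpose of the present paper is to answer the following question: \emph{How far does (\ref{coerc}) extend with a constant independent of the horizon, and what is the best constant?} We measure the profitability of the market by a bound $S$ on the conditional Sharpe ratio of the final result of every portfolio, of any sign, started at any date.

Much is known when there is no run-off, i.e.\ when $u(k)$ is known at date $k+1.$ Then $U(\eta)$ is a stochastic integral. Estimates like (\ref{coerc}) were proved by Monat and Stricker \cite{MS} for a bounded mean-variance tradeoff, and in \cite{DMSSS} and \cite{CKS} under a reverse H\"older inequality for a pricing density, which is the dual form of a bound on conditional Sharpe ratios. For positive densities they are weighted inequalities for the martingale square function, whose constants have been studied in \cite{BO}, \cite{DIPTV} and \cite{CJQW}. In these results the constant in the hypothesis may be arbitrarily large.

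We prove that run-off creates a threshold. Our hypothesis ($H_{O}$) says that a new contract is uncorrelated with the earlier ones, given the information at the date when it is written. It is the property of the cross terms which the proof in \cite{T1} uses, and it allows expected results and variances to depend on the past. Let $\|\eta\|^{2}$ be the sum of the expected conditional variances of the separate underwriting years. Then the best constant in (\ref{coerc}) is (Theorem~\ref{ThMain})
\[
 c=\max\bigl(0,\;2-(S+\sqrt{1+S^{2}})^{2}\bigr),
\]
which is positive exactly when $S<1/\sqrt{8}.$ The optimization under ($C_{4}$) and ($C_{6}$) has the same threshold (Theorem~\ref{ThExist}). For $S<1/\sqrt{8}$ the optimal portfolios are bounded uniformly in the horizon, and an optimum exists on an infinite horizon. For every $S>1/\sqrt{8}$ both statements fail in a time-homogeneous market with one type of contract, bounded results and a run-off of fixed finite length. That a small enough risk premium gives (\ref{coerc}) is a familiar perturbation argument, based on the BMO condition of \cite{DMSSS}. The new points are the exact relation between that condition and $S,$ and the markets showing that, with run-off, the perturbation argument cannot be improved.

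Run-off alone does not cause the failure. For independent underwriting years, with arbitrary run-off, the best value of $c^{2}$ is the root $\lambda\leq1$ of $\lambda e^{1-\lambda}=1/(1+S^{2})$ (Theorem~\ref{ThInd}). We use this to settle a question left open in Appendix B of \cite{T1}, the convergence of the iteration proposed there for the multiplier of ($C_{6}$). For independent years, and provided that a multiplier exists, the resulting portfolios converge if $1+S^{2}\leq2/\sqrt{e}.$ For every larger $S$ there is a market in which they oscillate for ever (Theorem~\ref{ThIter}).

The extremal markets are constructed in Appendix~\ref{Markets} and the iteration is studied in Appendix~\ref{Multipliers}. All proofs are collected in Appendix~\ref{Proofs}.

\section{The model and main results}
\label{Model}
Let $(\Omega,\cF,P)$ be a probability space with a filtration $(\cF_{k})_{k\geq0},$ where $\cF_{0}$ is trivial. We write $E_{k}$ and $\Var_{k}$ for the expectation and the variance given $\cF_{k}.$ A \emph{market} with $n$ dates is a family of square integrable random vectors $u(k)\in\mathbb{R}^{N},$ $0\leq k<n.$ (In \cite{T1}, $n=\bar{T}+1$ and $u(k)$ is denoted $u^{\infty}(k).$) The vector $u(k)$ need not be $\cF_{k+1}$-measurable. Let
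\[
 m(k)=E_{k}u(k),\qquad
 \Gamma(k)=E_{k}\bigl((u(k)-m(k))(u(k)-m(k))^{\top}\bigr).
\]
We always suppose that $\Gamma(k)$ is a.s.\ strictly positive. This is the conditional form of hypothesis ($H_{2}$) of \cite{T1}. A \emph{portfolio} is a family of $\cF_{k}$-measurable vectors $\eta(k)$ such that $\eta(k)\cdot u(k)\in L^{2}.$ We set
\[
 U(\eta)=\sum_{k}\eta(k)\cdot u(k),\quad
 \fa(\eta)=E(U(\eta)^{2}),\quad \fb(\eta)=\Var U(\eta)
\]
and
\begin{equation}
 \|\eta\|^{2}=\sum_{k}E\bigl(\eta(k)\cdot\Gamma(k)\eta(k)\bigr).
 \label{norm}
\end{equation}
If the eigenvalues of the $\Gamma(k)$ lie between two positive constants, then (\ref{norm}) is equivalent to the norm of \cite{T1}, uniformly in $n.$ In all our examples $N=1$ and $\Gamma(k)=1,$ so the two norms are equal.

We consider the following hypotheses, where $S\geq0$ is given:
\begin{itemize}
\item $H_{O}$) $E_{k}\bigl((u(k)-m(k))u(l)^{\top}\bigr)=0$ for $l<k$ (conditionally uncorrelated underwriting years)
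\item $H_{S}$) $(E_{k}U(\eta))^{2}\leq S^{2}\Var_{k}U(\eta)$ a.s., for every $k$ and every portfolio such that $\eta(l)=0$ for $l<k$ (bounded Sharpe ratios)
\item $H_{I}$) there are independent $\sigma$-algebras $\cG^{k},$ $0\leq k<n,$ and filtrations $(\cG^{k}_{t})_{t\geq0}$ in $\cG^{k},$ trivial for $t\leq k,$ such that $u(k)$ is $\cG^{k}$-measurable and $\cF_{t}$ is generated by $\cG^{0}_{t},\ldots,\cG^{n-1}_{t}$ (independent underwriting years, with arbitrary run-off).
\end{itemize}
Hypothesis ($H_{I}$) implies ($H_{O}$). It also implies hypotheses ($H_{1}$) and ($H_{3}$) of \cite{T1}, namely that $u(k)$ is independent of $\cF_{k}$ and of each $u(l),$ $l\neq k.$

We note that ($H_{O}$), which is used in formula (C.2) of \cite{T1}, does not follow from a literal reading of ($H_{1}$)--($H_{3}$), and that it cannot be dropped. Indeed, let $\epsilon_{0},\epsilon_{1}$ be independent fair signs, $\cF_{1}=\sigma(\epsilon_{0}),$ $u(0)=\epsilon_{0}\epsilon_{1}$ and $u(1)=\epsilon_{1}.$ Then ($H_{1}$)--($H_{3}$) hold, and ($H_{S}$) holds with $S=0.$ But $\eta(0)=1,$ $\eta(1)=-\epsilon_{0}$ gives $U(\eta)=0.$

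The one-period Sharpe ratios $\theta_{k}\geq0$ and their accumulated size $\beta\geq0$ are defined by
\[
 \theta_{k}^{2}=m(k)\cdot\Gamma(k)^{-1}m(k),\quad
 b_{k}=E_{k}\sum_{l\geq k}\theta_{l}^{2},\quad
 \beta^{2}=\max_{k}\operatorname{ess\,sup}b_{k}.
\]
Throughout the paper
\[
 \gamma=(S+\sqrt{1+S^{2}})^{2}.
\]
The number $(\gamma-1)/2$ is the non-negative root of $x^{2}/(1+2x)=S^{2},$ and $\gamma<2$ if and only if $S<1/\sqrt{8}.$

\begin{lemma}\label{LemBeta}
If ($H_{O}$) and ($H_{S}$) are satisfied, then $\theta_{k}\leq S$ and $\beta^{2}/(1+2\beta)\leq S^{2}.$ Equivalently, the last inequality reads $1+2\beta\leq\gamma.$
\end{lemma}
In particular the portfolios then form a Hilbert space $\cH$ for the norm (\ref{norm}). Our main result is the following.

\begin{theorem}\label{ThMain}
If ($H_{O}$) and ($H_{S}$) are satisfied, then
\begin{equation}
 (2-\gamma)\|\eta\|\leq\fb(\eta)^{1/2}\leq\fa(\eta)^{1/2}\leq\gamma\|\eta\|,
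 \quad\eta\in\cH.
 \label{main}
\end{equation}
For each $S>0,$ the infimum of $\fb(\eta)^{1/2}/\|\eta\|$ over all horizons, all markets satisfying these hypotheses and all $\eta\neq0$ is equal to $\max(0,2-\gamma).$ It keeps this value if one only allows $N=1,$ bounded results and $\eta\geq0.$
\end{theorem}

Consider now a market with contracts at all dates $k\in\mathbb{N},$ which satisfies ($H_{O}$) and ($H_{S}$) on every finite horizon. Let $\cH_{\infty}$ be the Hilbert space of adapted $\eta$ for which the series (\ref{norm}) converges. By (\ref{main}), $U$ extends to a bounded operator from $\cH_{\infty}$ to $L^{2}.$ For $1\leq n\leq\infty$ let ($P_{n}$) be the problem of maximizing $EU(\eta)$ over
\[
 \{\eta\in\cH_{\infty}\;|\;\eta\geq0,\ \fb(\eta)\leq\sigma^{2},\
 \eta(k)=0\text{ for }k\geq n\}.
\]
Its value is at most $S\sigma.$

\begin{theorem}\label{ThExist}
(i) If ($H_{O}$) and ($H_{S}$) hold with $S<1/\sqrt{8},$ then ($P_{n}$) has a solution for every $n\leq\infty,$ and all solutions satisfy $\|\hat{\eta}\|\leq\sigma/(2-\gamma).$

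(ii) For every $S>1/\sqrt{8}$ there are an integer $d$ and a market satisfying ($H_{O}$) and ($H_{S}$), with the following properties. One has $N=1,$ $\Gamma(k)=1$ and $m(k)\geq0.$ The results $u(k)$ are uniformly bounded and $\cF_{k+d+1}$-measurable. Problem ($P_{\infty}$) has no solution. For finite $n$ problem ($P_{n}$) has a solution, and every sequence of such solutions satisfies $\|\hat{\eta}_{n}\|\rightarrow\infty.$
\end{theorem}
Statement (i) remains true under any further closed convex constraints which leave the feasible set non-empty. In statement (ii), constraint ($C_{3}$) with a zero required return is automatically satisfied, if the contract written at $k$ is booked at the value $E_{t}u(k)$ at dates $t>k.$ As in \cite{T1}, solutions are required to have finite norm. We do not consider enlarged classes of strategies, such as that of \cite{CK}.

For independent underwriting years there is no threshold.

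\begin{theorem}\label{ThInd}
Let $\lambda\in\,]0,1]$ be defined by $\lambda e^{1-\lambda}=1/(1+S^{2}).$ If ($H_{I}$) and ($H_{S}$) are satisfied, then
\begin{equation}
 \fb(\eta)\geq\lambda\sum_{k}E\bigl((\eta(k)\cdot u(k))^{2}\bigr)
 \geq\lambda\|\eta\|^{2},\quad\eta\in\cH.
 \label{lambert}
\end{equation}
For each $S>0,$ the infimum of $\fb(\eta)/\|\eta\|^{2}$ over all horizons, all such markets and all $\eta\neq0$ is equal to $\lambda.$
\end{theorem}

Two questions are not decided here. One is the solvability of ($P_{\infty}$) at $S=1/\sqrt{8}$ exactly. The other is the best constant when ($H_{O}$) is strengthened to conditional independence.

\appendix
\section{Appendix: The extremal markets}
\label{Markets}
The markets used for Theorems~\ref{ThMain} and \ref{ThExist} are profitable up to a random date $\tau$ and fairly priced afterwards. A polynomial $\Phi$ describes how a contract is exposed to $\tau$ during its run-off. We shall see that the Sharpe ratio is controlled by the value of $\Phi$ at a point inside the unit disc, while the variance of slowly varying portfolios is controlled by $\Phi(1).$ A long run-off permits these two values to have opposite signs.

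For $0<r<1$ and an integer $d\geq1$ let
\begin{equation}
 \Phi(\zeta)=\sum_{j=0}^{d}\phi_{j}\zeta^{j}
 =r^{2}-(1+r^{2})\sum_{j=1}^{d}g_{j}\zeta^{j},\qquad
 g_{j}=\frac{(1-r)r^{j-1}}{1-r^{d}}.
 \label{Phi}
\end{equation}
Then $\Phi(1)=-1$ and $\phi_{1}\leq\cdots\leq\phi_{d}<0.$

\begin{lemma}\label{LemPoly}
For each $r$ and all sufficiently large $d,$ there is a real polynomial $\Psi(\zeta)=\sum_{j=0}^{d}\psi_{j}\zeta^{j}$ such that $|\Phi|^{2}+|\Psi|^{2}=1$ on the unit circle.
\end{lemma}
We always take $d$ so large that this holds and that $r^{d}\leq1/2.$

Let $0<\rho<1,$ $\alpha>0,$ $\kappa=\sqrt{1-\rho^{2}}$ and $\theta=\alpha/\kappa.$ Let $\tau\in\mathbb{N}$ have the law $P(\tau\geq k)=\rho^{2k},$ and let $\epsilon,\epsilon_{0},\epsilon_{1},\ldots$ be fair signs, all these variables being independent. Let $\cF_{k}$ be generated by $\epsilon\one_{\{\tau=j\}}$ and $\epsilon_{j}\one_{\{\tau<j\}},$ for $j<k.$ It is finite, and $\{\tau\geq k\}$ is one of its atoms. We put
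\[
 a_{k}=\rho^{-k}\one_{\{\tau\geq k\}},\qquad
 f_{k}=\frac{a_{k+1}-\rho a_{k}}{\kappa},\qquad
 f'_{k}=\frac{\epsilon\one_{\{\tau=k\}}}{\kappa\rho^{k}},
\]
and we define the market by
\begin{equation}
 u(k)=\rho^{k}\Bigl(\theta a_{k}
 +\sum_{j=0}^{d}(\phi_{j}f_{k+j}+\psi_{j}f'_{k+j})\Bigr)
 +\epsilon_{k}\one_{\{\tau<k\}},\quad k\in\mathbb{N}.
 \label{market}
\end{equation}
For a real sequence $y\in\ell^{2}$ let $\eta_{y}(k)=y_{k}a_{k}$ and $y(\zeta)=\sum_{k}y_{k}\zeta^{k}.$ Integrals below are taken for the normalized Lebesgue measure on $|\zeta|=1.$

\begin{proposition}\label{PropMarket}
The market (\ref{market}) satisfies ($H_{O}$), with $m(k)=\theta\one_{\{\tau\geq k\}}$ and $\Gamma(k)=1.$ The $u(k)$ are uniformly bounded and $\cF_{k+d+1}$-measurable. Moreover
\begin{equation}
 \|\eta_{y}\|^{2}=\sum_{k}y_{k}^{2},\quad EU(\eta_{y})=\theta y(\rho),\quad
 \fa(\eta_{y})=\int\frac{|y(\zeta)|^{2}}{|1-\rho\zeta|^{2}}\,W(\zeta),
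 \label{symbol}
\end{equation}
where
\begin{equation}
 W(\zeta)=\alpha^{2}+|\zeta-\rho|^{2}+2\alpha\re\bigl((\zeta-\rho)\Phi(\zeta)\bigr).
 \label{W}
\end{equation}
If $x\in[0,\rho[$ solves $(\rho-x)\Phi(x)=\alpha,$ then ($H_{S}$) holds with
\begin{equation}
 S^{2}=\frac{(\rho-x)^{2}}{(1-\rho^{2})(1-x^{2})}.
 \label{Sx}
\end{equation}
\end{proposition}

\begin{proposition}\label{PropParam}
Let $0<\beta_{0}\leq1/2$ and $S^{2}>\beta_{0}^{2}/(1+2\beta_{0}).$ Then $\rho\geq2/3,$ $r$ and $d$ can be chosen so that the market (\ref{market}), with $\alpha=2\beta_{0}(1-\rho),$ satisfies ($H_{S}$).
\end{proposition}

For independent years, markets without run-off are already extremal. A \emph{coin market} is given by $u(k)=m(k)+\epsilon_{k}$ and $\cF_{k}=\sigma(\epsilon_{l},\,l<k),$ where the $m(k)$ are real numbers and the $\epsilon_{k}$ are independent fair signs.

\begin{proposition}\label{PropCoin}
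A coin market satisfies ($H_{I}$), and it satisfies ($H_{S}$) with $1+S^{2}=\prod_{k}(1+m(k)^{2}).$

Let $0<\ell<1.$ For every $n\geq2$ there is $\vartheta_{n}>0$ such that, in the coin market with $n$ dates and $m(k)=-\vartheta_{n},$
\begin{equation}
 \fb(\eta)\geq\ell(1+\vartheta_{n}^{2})\|\eta\|^{2},\quad\eta\in\cH,
 \label{coin}
\end{equation}
with equality for a portfolio $\eta^{*}$ such that $EU(\eta^{*})=-1.$ These numbers satisfy $\limsup_{n}n\vartheta_{n}^{2}\leq\ell-1-\log\ell.$
\end{proposition}

\section{The Lagrange multipliers}
\label{Multipliers}
In this appendix ($H_{I}$) is satisfied and the horizon is finite. Let $(\xi,\eta)=\sum_{k}E(\xi(k)\cdot\eta(k)),$ and let $M$ be the operator which multiplies $\eta(k)$ by the matrix $M(k)=E(u(k)u(k)^{\top}).$ Let $\cK\subset\cH$ be closed and convex. In \cite{T1} it is defined by the constraints ($C_{3}'$) on the returns on equity and by a lower bound ($C_{4}'$) on $EU(\eta).$

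We suppose that $\cK$ contains a non-negative portfolio, and we denote by $\hat{\eta}$ the minimizer of $\fb$ on $\{\eta\in\cK\,|\,\eta\geq0\}.$ A \emph{multiplier} is an element $\hat{\nu}\geq0$ of $\cH$ such that $(\hat{\nu},\hat{\eta})=0$ and such that $\hat{\eta}$ minimizes $\frac{1}{2}\fb(\eta)-(\hat{\nu},\eta)$ on $\cK$ (cf.\ Theorem 2.7 of \cite{T1}).

When the approximation (B.12)--(B.15) of \cite{T1} is repeated, it gives the iteration
\begin{equation}
\begin{split}
 \bar{\eta}^{j+1}&=\operatorname*{argmin}_{\eta\in\cK}
   \bigl(\tfrac{1}{2}\fb(\eta)-(\nu^{j},\eta)\bigr),\\
 \eta^{j+1}&=\operatorname*{argmin}_{\eta\geq0}
   \bigl(\tfrac{1}{2}(\eta,M\eta)-(M\bar{\eta}^{j+1}-\nu^{j},\eta)\bigr),\\
 \nu^{j+1}&=\nu^{j}+M(\eta^{j+1}-\bar{\eta}^{j+1}).
\end{split}
\label{iter}
\end{equation}
Indeed, (B.12) and (B.13) solve the first minimization, and substitution of (B.13) reduces the argument of $F^{\pm}$ in (B.14) and (B.15) to $M\bar{\eta}^{j+1}-\nu^{j}.$ The second minimization is done separately for each date and each $\omega.$ The starting point in \cite{T1} is $\nu^{0}=\nu^{D},$ the multiplier of the problem restricted to deterministic portfolios.

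Thus (\ref{iter}) is Uzawa's method \cite{AHU} with the fixed step $M.$ Part (i) below combines the usual convergence argument for that method with Theorem~\ref{ThInd}.

\begin{theorem}\label{ThIter}
(i) Let ($H_{I}$) and ($H_{S}$) hold with $1+S^{2}\leq2/\sqrt{e},$ and suppose that a multiplier exists. Then $\sum_{j}\|\eta^{j}-\hat{\eta}\|^{2}<\infty$ for every $\nu^{0}\in\cH.$

(ii) If $1+S^{2}>2/\sqrt{e},$ then there are a coin market satisfying ($H_{S}$) and a set $\cK,$ defined by a lower bound on $EU(\eta),$ with the following property. A multiplier exists, but for $\nu^{0}=\nu^{D}$ neither $\eta^{j}$ nor $\nu^{j}$ converges.
\end{theorem}
The critical Sharpe ratio is $0.461\ldots$ In (ii) the constraints ($C_{3}'$) are redundant if the required returns are zero and all results are booked at the final date.

\section{Proofs}
\label{Proofs}
The proofs follow the order of the statements. Those for Appendix~\ref{Markets} do not use the theorems of \S\ref{Model}. For a portfolio $\eta$ we write
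\[
 \mu_{k}=\eta(k)\cdot m(k),\quad D_{k}=\eta(k)\cdot(u(k)-m(k)),\quad
 D=\sum_{k}D_{k},
\]
so that $U(\eta)=\sum_{k}\mu_{k}+D.$ Under ($H_{O}$) we have $E_{k}D_{k}=0$ and $E_{k}(D_{k}D_{l})=0$ for $l<k.$ In particular
\begin{equation}
 ED=0,\qquad E(D^{2})=\|\eta\|^{2}.
 \label{orth}
\end{equation}

\subsection{Proofs of results in \S\ref{Model}}

\noindent\textbf{Proof of Lemma \ref{LemBeta}}
Hypothesis ($H_{S}$), applied to the single position $\eta(k)=\Gamma(k)^{-1}m(k)/(1+\theta_{k}^{2}),$ gives $\theta_{k}\leq S.$ So $\beta$ is finite, and we may suppose that $\beta>0.$ We fix $k$ such that $\operatorname{ess\,sup}b_{k}=\beta^{2}.$ For $k\leq l<n$ let
\[
 h_{l}=\frac{\theta_{l}^{2}}{\beta},\quad V_{k}=1,\quad
 V_{l+1}=\frac{V_{l}}{1+h_{l}},\quad
 \eta(l)=\frac{V_{l+1}}{\beta}\,\Gamma(l)^{-1}m(l),
\]
and let $\eta(l)=0$ for $l<k.$ Note that $V_{l+1}$ is $\cF_{l}$-measurable. We have $\mu_{l}=h_{l}V_{l+1}=V_{l}-V_{l+1}.$ With $V=V_{n}$ and $U=U(\eta),$ it follows, using ($H_{O}$), that
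\[
 U=1-V+D,\qquad \beta E_{k}(D^{2})=\sum_{l\geq k}E_{k}(h_{l}V_{l+1}^{2}).
\]
Let $v_{l}=1+\beta-b_{l}/\beta,$ where $b_{n}=0.$ Then $v_{l}\geq1$ and $E_{l}v_{l+1}=v_{l}+h_{l},$ so
\[
 E_{l}(v_{l+1}V_{l+1}^{2})+h_{l}V_{l+1}^{2}
 =\frac{v_{l}+2h_{l}}{(1+h_{l})^{2}}\,V_{l}^{2}\leq v_{l}V_{l}^{2}.
\]
Summation over $l$ gives
\begin{equation}
 E_{k}\bigl((1+\beta)V^{2}+\beta D^{2}\bigr)\leq v_{k}.
 \label{bell}
\end{equation}
Let $Y=(1+\beta)^{-1}-V$ and $t=\beta(1+\beta)/(1+2\beta).$ Since $U-(Y+D)$ is constant, the Schwarz inequality gives
\[
 t\Var_{k}U\leq tE_{k}\bigl((Y+D)^{2}\bigr)
 \leq E_{k}\bigl((1+\beta)Y^{2}+\beta D^{2}\bigr).
\]
Hypothesis ($H_{S}$) implies $S^{2}\geq2tE_{k}U-t^{2}\Var_{k}U.$ We insert the preceding bound and expand $Y^{2}.$ The terms in $E_{k}V$ cancel, and (\ref{bell}) gives
\[
 S^{2}\geq t\Bigl(2-\frac{1}{1+\beta}
   -E_{k}\bigl((1+\beta)V^{2}+\beta D^{2}\bigr)\Bigr)\geq\beta-tv_{k}.
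\]
As $\operatorname{ess\,inf}v_{k}=1,$ we obtain $S^{2}\geq\beta-t=\beta^{2}/(1+2\beta).$

\bigskip\noindent\textbf{Proof of Theorem \ref{ThMain}}
We first recall the classical proof of the Carleson embedding for martingales. Let $X\in L^{2},$ $X_{k}=E_{k}X,$ $Q_{k}=\max_{j\leq k}X_{j}^{2}$ and $Q_{-1}=0.$ Summation by parts and Doob's inequality give
\[
 \sum_{k}E(\theta_{k}^{2}X_{k}^{2})\leq\sum_{j}E\bigl((Q_{j}-Q_{j-1})b_{j}\bigr)
 \leq\beta^{2}EQ_{n-1}\leq4\beta^{2}E(X^{2}).
\]
Since $\mu_{k}^{2}\leq\theta_{k}^{2}\,\eta(k)\cdot\Gamma(k)\eta(k),$ it follows that
\[
 \Bigl|E\Bigl(X\sum_{k}\mu_{k}\Bigr)\Bigr|=\Bigl|\sum_{k}E(X_{k}\mu_{k})\Bigr|
 \leq2\beta\|X\|_{L^{2}}\|\eta\|.
\]
So the $L^{2}$-norm of $\sum_{k}\mu_{k},$ and hence also its standard deviation, is at most $2\beta\|\eta\|.$ By Lemma~\ref{LemBeta}, $2\beta\leq\gamma-1.$ Inequalities (\ref{main}) now follow from (\ref{orth}) and the triangle inequality.

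To prove optimality, let $0<\beta_{0}<(\gamma-1)/2$ with $\beta_{0}\leq1/2,$ and take the market of Proposition~\ref{PropParam}, restricted to $n$ dates. Let $y_{k}=1$ for $k<n$ and $y_{k}=0$ otherwise, so that $\eta_{y}\geq0.$ Then $|y(\zeta)|^{2}/n$ is the Fej\'er kernel. Since $\Phi(1)=-1,$ formulas (\ref{symbol}) and (\ref{W}) give
\[
 \frac{\fb(\eta_{y})}{\|\eta_{y}\|^{2}}\leq\frac{\fa(\eta_{y})}{n}
 \longrightarrow\frac{W(1)}{(1-\rho)^{2}}
 =\frac{(1-\rho-\alpha)^{2}}{(1-\rho)^{2}}=(1-2\beta_{0})^{2},
\]
when $n\rightarrow\infty.$ It remains to let $2\beta_{0}$ tend to $\min(1,\gamma-1).$

\bigskip\noindent\textbf{Proof of Theorem \ref{ThExist}}
Inequalities (\ref{main}) and $(EU)^{2}\leq S^{2}\fb$ extend to $\cH_{\infty}$ by continuity. The feasible set of ($P_{n}$) is closed and convex, and it contains $0.$ If $\gamma<2,$ it lies in the ball of radius $\sigma/(2-\gamma),$ so it is weakly compact. Since $\eta\mapsto EU(\eta)$ is linear and continuous, this proves (i).

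To prove (ii), take the market of Proposition~\ref{PropParam} with $\beta_{0}=1/2.$ Then $\alpha=1-\rho$ and $W(1)=0.$ With $\phi_{d+1}=0,$ the coefficient of $\zeta^{j}$ and of $\zeta^{-j}$ in $W$ is $-c_{j},$ where
\[
 c_{1}=\rho-\alpha(\phi_{0}-\rho\phi_{1}),\qquad
 c_{j}=\alpha(\rho\phi_{j}-\phi_{j-1}),\quad2\leq j\leq d+1.
\]
We have $c_{1}\geq0,$ because $|\phi_{0}|,|\phi_{1}|\leq1$ and $\rho\geq2/3.$ For $j\geq2$ we have $c_{j}\geq0,$ because $\phi_{j-1}\leq\phi_{j}\leq0.$ As $W(1)=0,$ it follows that $W=\sum_{j}c_{j}|1-\zeta^{j}|^{2}.$

Let $p_{k}$ be the Taylor coefficients of $y(\zeta)/(1-\rho\zeta),$ and let $p_{k}=0$ for $k<0.$ The map $y\mapsto p$ is an isomorphism of $\ell^{2},$ and $y\geq0$ means that $p_{k}\geq\rho p_{k-1}$ for all $k.$ Formulas (\ref{symbol}) become
\begin{equation}
 EU(\eta_{y})=\theta\kappa^{2}\sum_{k\geq0}\rho^{k}p_{k},\qquad
 \fa(\eta_{y})=\sum_{j=1}^{d+1}c_{j}\sum_{k\geq0}(p_{k}-p_{k-j})^{2}.
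 \label{dir}
\end{equation}
The second expression is the Dirichlet form of a random walk, and we shall use the standard fact that such a form does not increase under truncation.

Suppose that ($P_{\infty}$) has a solution. Its expected result is positive, since $m(0)>0.$ The positions taken on the sets $\{\tau<k\}$ add to $U$ a centered variable, orthogonal to all functions of $(\tau,\epsilon).$ Removing them therefore gives a solution of the form $\eta_{y},$ with $y\geq0$ and $y\neq0.$ By homogeneity, $\eta_{y}$ maximizes $(EU)^{2}/\fb$ among the non-negative portfolios with $EU>0.$ Since $\fa=\fb+(EU)^{2},$ it also maximizes $(EU)^{2}/\fa.$

Choose $k_{0}$ with $p_{k_{0}}>0,$ and let $\delta=\min(p_{k_{0}},\ldots,p_{k_{0}+d}),$ which is positive. For $\rho<t<1$ define
\[
 p^{t}_{k}=p_{k}\quad(k<k_{0}),\qquad
 p^{t}_{k}=\max(p_{k},\delta t^{k-k_{0}})\quad(k\geq k_{0}).
\]
Then $p^{t}\in\ell^{2}$ and $p^{t}_{k}=p_{k}$ for $k\leq k_{0}+d.$ Also $p^{t}_{k}\geq\rho p^{t}_{k-1}$ for all $k,$ so $p^{t}$ corresponds to a portfolio $\eta^{t}\geq0.$ In (\ref{dir}), the squares with $k-j<k_{0}$ are unchanged. The others satisfy
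\[
 (p^{t}_{k}-p^{t}_{k-j})^{2}\leq(p_{k}-p_{k-j})^{2}
 +\delta^{2}t^{2(k-j-k_{0})}(1-t^{j})^{2}.
\]
Hence
\[
 \fa(\eta^{t})\leq\fa(\eta_{y})+\delta^{2}\sum_{j=1}^{d+1}c_{j}\frac{(1-t^{j})^{2}}{1-t^{2}},
\]
and the last sum tends to $0$ when $t\rightarrow1.$ On the other hand, for $k\geq k_{0},$ $p^{t}_{k}$ increases to $\max(p_{k},\delta),$ which exceeds $p_{k}$ for large $k,$ since $p\in\ell^{2}.$ So $\lim_{t\rightarrow1}EU(\eta^{t})>EU(\eta_{y}).$ For $t$ near $1$ this contradicts the maximality of $(EU)^{2}/\fa.$ Thus ($P_{\infty}$) has no solution.

For finite $n$ the space of portfolios has finite dimension. If $k$ is the last date with $\eta(k)\neq0,$ then $D_{k}$ is uncorrelated with $U(\eta)-D_{k},$ so $\fb(\eta)\geq E(D_{k}^{2})>0.$ The feasible set of ($P_{n}$) is therefore compact, and a solution $\hat{\eta}_{n}$ exists. Truncating and rescaling the feasible elements of ($P_{\infty}$) shows that $EU(\hat{\eta}_{n})$ tends to the value of ($P_{\infty}$). A weak limit point of a bounded subsequence of $(\hat{\eta}_{n})$ would then solve ($P_{\infty}$). Hence $\|\hat{\eta}_{n}\|\rightarrow\infty.$

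\bigskip\noindent\textbf{Proof of Theorem \ref{ThInd}}
No decision is taken after date $n-1,$ so we may let $E_{n}$ be the identity. For $k<t\leq n$ put
\[
 \Delta_{t}(k)=E_{t}u(k)-E_{t-1}u(k),\qquad
 \Gamma_{t}(k)=E(\Delta_{t}(k)\Delta_{t}(k)^{\top}).
\]
By ($H_{I}$), $m(k)$ and $\Gamma(k)=\sum_{t>k}\Gamma_{t}(k)$ are deterministic. The vector $\Delta_{t}(k)$ is $\cG^{k}$-measurable, hence independent of $\cF_{k}.$ For $k\neq l,$ the vectors $\Delta_{t}(k)$ and $\Delta_{t}(l)$ are conditionally independent and centered, given $\cF_{t-1}.$

For $x\in\mathbb{R}$ let $Y_{k}=x+\sum_{l<k}\eta(l)\cdot E_{k}u(l).$ Then $Y_{k+1}=Y_{k}+\mu_{k}+\sum_{l\leq k}\eta(l)\cdot\Delta_{k+1}(l),$ so
\[
 E(Y_{k+1}^{2})=E\bigl((Y_{k}+\mu_{k})^{2}\bigr)
 +\sum_{l\leq k}E\bigl(\eta(l)\cdot\Gamma_{k+1}(l)\eta(l)\bigr).
\]
For any real numbers $w_{0},\ldots,w_{n}$ with $w_{n}=1,$ it follows that
\begin{equation}
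\begin{split}
 E\bigl((x+U(\eta))^{2}\bigr)=w_{0}x^{2}+\sum_{k}E\Bigl(&w_{k+1}(Y_{k}+\mu_{k})^{2}-w_{k}Y_{k}^{2}\\
 &+\sum_{t>k}w_{t}\,\eta(k)\cdot\Gamma_{t}(k)\eta(k)\Bigr).
\end{split}
\label{energy}
\end{equation}

We define, backwards in time,
\[
 q_{n}=1,\qquad G_{k}=\sum_{t>k}\frac{\Gamma_{t}(k)}{q_{t}},\qquad
 q_{k}=q_{k+1}+m(k)\cdot G_{k}^{-1}m(k).
\]
(This is a form of the elimination in Appendix A of \cite{T1}. See \cite{LN} for the case without run-off and \cite{ZLXF} for related Riccati equations with delay.) The minimum over $v\in\mathbb{R}^{N}$ of $(y+v\cdot m(k))^{2}/q_{k+1}+v\cdot G_{k}v$ is $y^{2}/q_{k},$ and the minimizer is linear in $y.$ So (\ref{energy}), with $w_{k}=1/q_{k},$ provides a portfolio with $E((1+U)^{2})=1/q_{0}.$ By ($H_{S}$) and the Schwarz inequality,
\[
 1\leq|1+EU|+S(\Var U)^{1/2}\leq\bigl((1+S^{2})E((1+U)^{2})\bigr)^{1/2}.
\]
Therefore $q_{0}\leq1+S^{2}.$

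We can thus define $z_{k}\in[\lambda,1]$ by $z_{k}e^{-z_{k}}=q_{k}\lambda e^{-\lambda}.$ The sequence $z_{k}$ is non-increasing and $z_{n}=\lambda.$ We claim that, for $y\in\mathbb{R},$ $v\in\mathbb{R}^{N}$ and $\mu=v\cdot m(k),$
\begin{equation}
 \frac{(y+\mu)^{2}}{z_{k+1}}
 +\sum_{t>k}\Bigl(\frac{1}{z_{t}}-1\Bigr)v\cdot\Gamma_{t}(k)v-\mu^{2}
 \geq\frac{y^{2}}{z_{k}}.
 \label{step}
\end{equation}
This is clear if $m(k)=0.$ Otherwise let $z=z_{k+1}$ and $\delta=z_{k}-z>0.$ The numbers $(1/z_{t}-1)q_{t}=(1-z_{t})e^{-z_{t}}/(\lambda e^{-\lambda})$ are non-decreasing in $t.$ So the sum in (\ref{step}) is at least
\[
 \frac{1-z}{z}\,q_{k+1}\,v\cdot G_{k}v\geq\frac{1-z}{z}\,\frac{\mu^{2}}{q_{k}/q_{k+1}-1}.
\]
Since $e^{-\delta}\leq1/(1+\delta),$ we have
\[
 \frac{q_{k}}{q_{k+1}}-1=\frac{z+\delta}{z}\,e^{-\delta}-1
 \leq\frac{\delta(1-z)}{z(1+\delta)}.
\]
The sum is therefore at least $\mu^{2}(1+\delta)/\delta.$ The left member of (\ref{step}) is then at least $(y+\mu)^{2}/z+\mu^{2}/\delta\geq y^{2}/(z+\delta),$ which proves the claim.

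Formulas (\ref{energy}) and (\ref{step}), with $w_{k}=\lambda/z_{k},$ give
\[
 E\bigl((x+U(\eta))^{2}\bigr)\geq
 \lambda\sum_{k}E\bigl(\mu_{k}^{2}+\eta(k)\cdot\Gamma(k)\eta(k)\bigr).
\]
For $x=-EU(\eta)$ this proves (\ref{lambert}).

Finally let $\lambda<\ell<1.$ Then $\exp(\ell-1-\log\ell)<1+S^{2},$ so the markets of Proposition~\ref{PropCoin} satisfy ($H_{S}$) for large $n.$ In these markets $\fb(\eta^{*})/\|\eta^{*}\|^{2}$ tends to $\ell.$ This proves that $\lambda$ is optimal.

\subsection{Proofs of results in Appendix \ref{Markets}}

\noindent\textbf{Proof of Lemma \ref{LemPoly}}
Let $|\zeta|=1,$ $h=1-\sum_{j}g_{j}\zeta^{j}$ and $s_{j}=1+\zeta+\cdots+\zeta^{j-1}.$ Since $\sum_{j}g_{j}=1,$ we have
\[
 h=(1-\zeta)\sum_{j}g_{j}s_{j},\qquad
 2\re h=|1-\zeta|^{2}\sum_{j}g_{j}|s_{j}|^{2}.
\]
From $\Phi=-1+(1+r^{2})h$ we obtain
\[
 1-|\Phi|^{2}=(1+r^{2})|1-\zeta|^{2}
 \Bigl(\sum_{j}g_{j}|s_{j}|^{2}-(1+r^{2})\Bigl|\sum_{j}g_{j}s_{j}\Bigr|^{2}\Bigr).
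\]
As $|s_{j}|\leq j,$ the last factor converges uniformly, when $d\rightarrow\infty,$ to its value for the untruncated weights $(1-r)r^{j-1}.$ For these weights $h=(1-\zeta)/(1-r\zeta)$ and $2\re h=(1+r)|h|^{2}.$ So the limit is $(r-r^{2})/|1-r\zeta|^{2}\geq(r-r^{2})/4.$

For large $d,$ the function $1-|\Phi|^{2}$ is therefore a non-negative cosine polynomial of degree at most $d.$ By the Fej\'er--Riesz theorem, every such polynomial is the squared modulus of a real polynomial in $\zeta$ of degree at most $d.$

\bigskip\noindent\textbf{Proof of Proposition \ref{PropMarket}}
The variables $f_{k}$ and $f'_{k}$ are $\cF_{k+1}$-measurable, vanish on $\{\tau<k\}$ and are centered given $\cF_{k}.$ Together they form an orthonormal system, and $\rho^{k}f_{k},$ $\rho^{k}f'_{k}$ are bounded uniformly in $k.$ This gives the value of $m(k)$ and the statements on boundedness and measurability.

Let $l\leq k.$ The variables $a_{l},$ and $f_{i},f'_{i}$ for $i<k,$ are constant on the atom $\{\tau\geq k\}.$ With $\phi_{j}=\psi_{j}=0$ for $j>d,$ it follows that
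\[
 E\bigl(\one_{\{\tau\geq k\}}(u(k)-\theta)u(l)\bigr)
 =\rho^{k+l}\sum_{j\geq0}(\phi_{j}\phi_{j+k-l}+\psi_{j}\psi_{j+k-l}).
\]
The sum is a Fourier coefficient of $|\Phi|^{2}+|\Psi|^{2}=1,$ so it is $0$ for $l<k$ and $1$ for $l=k.$ On $\{\tau<k\}$ we have $u(k)=\epsilon_{k},$ and $\epsilon_{k}$ is independent of the $\sigma$-algebra generated by $\cF_{k}$ and the earlier results. This proves ($H_{O}$) and $\Gamma(k)=1.$ The first two formulas in (\ref{symbol}) follow.

We have $E(a_{k}a_{l})=\rho^{|k-l|}.$ Hence $a_{k}\mapsto\kappa\zeta^{k}/(1-\rho\zeta)$ extends to an isometry $J$ from the square integrable functions of $\tau$ onto the space of real power series with square summable coefficients. It satisfies $Jf_{k}=\zeta^{k}(\zeta-\rho)/(1-\rho\zeta).$ The $f'_{k}$ are orthogonal to all functions of $\tau,$ and
\[
 U(\eta_{y})=\sum_{k}y_{k}\Bigl(\theta a_{k}
 +\sum_{j}(\phi_{j}f_{k+j}+\psi_{j}f'_{k+j})\Bigr).
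\]
Therefore
\[
 \fa(\eta_{y})=\int|y|^{2}\Bigl(
 \frac{|\alpha+(\zeta-\rho)\Phi|^{2}}{|1-\rho\zeta|^{2}}+|\Psi|^{2}\Bigr).
\]
Since $|\Psi|^{2}=1-|\Phi|^{2}$ and $|\zeta-\rho|=|1-\rho\zeta|$ on the circle, this is the third formula in (\ref{symbol}).

To prove ($H_{S}$) we use a pricing density, as in \cite{HJ}. Let $Z$ be the function of $\tau$ such that $JZ=(1-\rho x)/(\kappa(1-x\zeta)).$ The scalar product of a power series with $1/(1-x\zeta)$ is its value at $x.$ So
\[
 E(Za_{k})=x^{k},\qquad E(Zf_{k})=\frac{x^{k}(x-\rho)}{\kappa},\qquad
 E(Z^{2})=\frac{(1-\rho x)^{2}}{\kappa^{2}(1-x^{2})}.
\]
In particular $EZ=1,$ and $\Var Z$ is the right member of (\ref{Sx}). Moreover
\[
 E(ZU(\eta_{y}))=\kappa^{-1}y(x)\bigl(\alpha+(x-\rho)\Phi(x)\bigr)=0.
\]
On a finite horizon, every portfolio is the sum of some $\eta_{y}$ and of positions taken on the sets $\{\tau<k\}.$ The results of the latter are orthogonal to $Z.$ Thus $EU(\eta)=-\operatorname{Cov}(Z,U(\eta))$ for all $\eta,$ which proves the inequality in ($H_{S}$) at date $0.$ Conditionally on the atom $\{\tau\geq k\},$ the market from date $k$ on is a copy of the original one. On $\{\tau<k\}$ all later results have conditional mean zero. So the inequality holds at every date.

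\bigskip\noindent\textbf{Proof of Proposition \ref{PropParam}}
Choose $\beta_{1}>\beta_{0}$ with $\beta_{1}^{2}/(1+2\beta_{1})<S^{2},$ and let $x_{0}=\rho-2\beta_{1}(1-\rho).$ At $x=x_{0}$ the right member of (\ref{Sx}) equals
\[
 \frac{\beta_{1}^{2}}{1+2\beta_{1}}\;\frac{4}{(1+\rho)(1+x_{0})}.
\]
We fix $\rho\geq2/3$ so close to $1$ that $x_{0}>0$ and that this number is less than $S^{2}.$ By (\ref{Phi}) and $r^{d}\leq1/2,$ we have $\Phi(x_{0})\geq r^{2}-4(1-r)/(1-x_{0}).$ So we can fix $r$ close to $1,$ and then $d,$ such that $\Phi(x_{0})>\beta_{0}/\beta_{1}.$

The function $(\rho-x)\Phi(x)$ then exceeds $\alpha$ at $x_{0}$ and vanishes at $\rho.$ It therefore takes the value $\alpha$ in $]x_{0},\rho[.$ Since the right member of (\ref{Sx}) is decreasing on $[0,\rho],$ the statement follows from Proposition~\ref{PropMarket}.

\bigskip\noindent\textbf{Proof of Proposition \ref{PropCoin}}
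Hypothesis ($H_{I}$) holds with $\cG^{k}=\sigma(\epsilon_{k}).$ The variable $Z=\prod_{l\geq k}(1-m(l)\epsilon_{l})$ satisfies $E_{k}Z=1$ and $E_{k}(Z^{2})=\prod_{l\geq k}(1+m(l)^{2}).$ Also $E_{k}(ZU(\eta))=0$ for every portfolio started at date $k.$ This proves ($H_{S}$).

For $\vartheta>0$ let $\ell'=\ell(1+\vartheta^{2})$ and consider the recursion
\[
 z_{n}=\ell',\qquad z_{k}=z_{k+1}+\frac{\vartheta^{2}z_{k+1}}{1-z_{k+1}},
 \quad1\leq k<n.
\]
By monotonicity and continuity, the values of $\vartheta$ for which $z_{n},\ldots,z_{1}$ are all less than $1$ form a bounded interval $]0,\vartheta_{n}[.$ On this interval $z_{n}\leq\cdots\leq z_{2}\leq1/(1+\vartheta^{2}).$ So the recursion is still defined at $\vartheta=\vartheta_{n},$ and there $z_{1}=1.$ We fix this value of $\vartheta.$

We apply the identity (\ref{energy}) with $w_{0}=0$ and $w_{k}=\ell'/z_{k}$ for $k\geq1,$ and we subtract $\ell'\|\eta\|^{2}.$ With $y=Y_{k}$ and $v=\eta(k),$ the term of index $k\geq1$ is the expectation of
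\[
 \ell'\Bigl(\frac{(y-\vartheta v)^{2}}{z_{k+1}}
 +\Bigl(\frac{1}{z_{k+1}}-1\Bigr)v^{2}-\frac{y^{2}}{z_{k}}\Bigr).
\]
The term of index $0$ is $\ell'(y-\vartheta v)^{2}.$ Each of these expressions has minimum $0$ in $v.$ Hence $E((x+U(\eta))^{2})\geq\ell'\|\eta\|^{2}$ for all $x$ and $\eta,$ with equality for $x=1$ and some $\eta^{*}.$ In particular $x=1$ minimizes $E((x+U(\eta^{*}))^{2}),$ so $EU(\eta^{*})=-1.$ This proves (\ref{coin}) and the case of equality.

For $1\leq k<n$ let $\delta_{k}=z_{k}-z_{k+1}.$ Then $\delta_{k}^{2}\leq\delta_{k}(1-z_{k+1})\leq\vartheta^{2}$ and $\sum_{k}\delta_{k}\leq1.$ The function $\chi(z)=\log z-z$ is increasing on $]0,1].$ From $\log(1+s)\geq s-s^{2}/2$ for $s\geq0$ we get
\[
 \chi(z_{k})-\chi(z_{k+1})\geq
 \frac{\delta_{k}}{z_{k+1}}-\delta_{k}-\frac{\delta_{k}^{2}}{2\ell^{2}}
 \geq\vartheta^{2}-\frac{\vartheta\delta_{k}}{2\ell^{2}}.
\]
Summation gives $(n-1)\vartheta_{n}^{2}\leq\ell-1-\log\ell+\vartheta_{n}/(2\ell^{2}).$ So $\vartheta_{n}\rightarrow0,$ and the last statement follows.

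\subsection{Proofs of results in Appendix \ref{Multipliers}}

\noindent\textbf{Proof of Theorem \ref{ThIter}}
We first prove (i). The condition on $S$ means that $\lambda\geq1/2.$ Let $\delta^{j}=\nu^{j}-\hat{\nu},$ $\xi=\bar{\eta}^{j+1}-\hat{\eta}$ and $\xi'=\eta^{j+1}-\hat{\eta}.$ Adding the variational inequalities satisfied by $\bar{\eta}^{j+1}$ and $\hat{\eta}$ on $\cK,$ and using (\ref{lambert}), we obtain
\[
 (\delta^{j},\xi)\geq\fb(\xi)\geq\tfrac{1}{2}(\xi,M\xi).
\]
The last two lines of (\ref{iter}) give $\nu^{j+1}\geq0$ and $(\nu^{j+1},\eta^{j+1})=0,$ whence $(\delta^{j+1},\xi')\leq0.$ They also give $\delta^{j+1}-M\xi'=\delta^{j}-M\xi.$ Applying the quadratic form of $M^{-1}$ to both members, we find
\[
 (\delta^{j+1},M^{-1}\delta^{j+1})+(\xi',M\xi')\leq(\delta^{j},M^{-1}\delta^{j}).
\]
Summation over $j$ proves (i).

To prove (ii), let $\vartheta=\vartheta_{n}$ be given by Proposition~\ref{PropCoin} with $\ell=1/2.$ We consider the coin market with dates $0,\ldots,n$ and
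\[
 m(0)=\theta_{0}>0,\qquad m(k)=-\vartheta\quad(1\leq k\leq n).
\]
Since $\log2-1/2<1/4,$ we can fix $n$ such that $t=n\vartheta^{2}\leq1/4$ and $(1+\vartheta^{2})^{n}<1+S^{2}.$ We then fix $\theta_{0}$ so small that ($H_{S}$) holds and that
\begin{equation}
 1/\theta_{0}-1>2^{n/2}\sqrt{n}.
 \label{small}
\end{equation}
Let $\cK=\{\eta\,|\,EU(\eta)\geq\theta_{0}\}.$ Put $\hat{\eta}(0)=1,$ $\hat{\nu}(0)=0$ and, for $k\geq1,$
\[
 \hat{\eta}(k)=0,\qquad\hat{\nu}(k)=\vartheta(1/\theta_{0}-\epsilon_{0})>0.
\]
For every $\xi\in\cH,$ the bilinear form associated with $\fb$ satisfies
\begin{equation}
 \fb(\hat{\eta},\xi)=\xi(0)-\vartheta\sum_{k\geq1}E(\epsilon_{0}\xi(k))
 =\frac{EU(\xi)}{\theta_{0}}+(\hat{\nu},\xi).
 \label{kkt}
\end{equation}
So $\hat{\eta}$ is the solution and $\hat{\nu}$ is a multiplier. Restricting (\ref{kkt}) to deterministic $\xi$ shows that $\nu^{D}=E\hat{\nu}.$ Let $\cH'$ be the space of portfolios vanishing at date $0.$ Then $\delta^{0}=\nu^{D}-\hat{\nu}$ belongs to $\cH',$ with $\delta^{0}(k)=\vartheta\epsilon_{0}$ for $k\geq1$ and $\|\delta^{0}\|^{2}=t.$ On $\cH'$ the operator $M$ is the number $1+\vartheta^{2}.$

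For $y\in\cH'$ let $\tilde{y}$ be the portfolio which is equal to $y$ at dates $k\geq1$ and has $EU(\tilde{y})=0.$ Write $y=y_{+}+\epsilon_{0}y_{-},$ where $y_{\pm}$ do not depend on $\epsilon_{0},$ and let $U_{\pm}=U(y_{\pm}).$ Then $\tilde{y}(0)=-EU_{+}/\theta_{0}$ and
\[
 U(\tilde{y})=U_{+}-EU_{+}+\epsilon_{0}(U_{-}+\tilde{y}(0)).
\]
Consequently
\begin{equation}
 \fb(\tilde{y})=\Var U_{+}+\Var U_{-}+g^{2},\qquad
 g=EU_{-}+\tilde{y}(0)=\fb(\hat{\eta},\tilde{y}).
 \label{split}
\end{equation}
Let $\tilde{B}$ be the symmetric operator in $\cH'$ such that $(y,\tilde{B}y)=\fb(\tilde{y}).$ By (\ref{coin}) and (\ref{split}), $\tilde{B}\geq M/2.$ So $R=I-M\tilde{B}^{-1}$ is symmetric, with spectrum in $[-1,1[.$ Let $\eta^{*}$ be placed at the dates $1,\ldots,n,$ and let $y^{*}=(\theta_{0}+\epsilon_{0})\eta^{*}.$ For $y^{*}$ we have $g=0$ and equality in (\ref{coin}). Therefore $Ry^{*}=-y^{*}.$

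We prove by induction that $\nu^{j}-\hat{\nu}=R^{j}\delta^{0}.$ Suppose that this holds for $j,$ and let $y=\tilde{B}^{-1}R^{j}\delta^{0}.$ By (\ref{kkt}), $\hat{\eta}+\tilde{y}$ minimizes $\frac{1}{2}\fb(\eta)-(\nu^{j},\eta)$ on the hyperplane $EU(\eta)=\theta_{0}.$ At this point the derivative in the direction $\hat{\eta},$ which enters $\cK,$ is $1+g.$ Now
\[
 g^{2}\leq\fb(\tilde{y})\leq2\|R^{j}\delta^{0}\|^{2}\leq2t<1,
\]
so this derivative is positive and $\bar{\eta}^{j+1}=\hat{\eta}+\tilde{y}.$

Further, $(EU_{-})^{2}\leq t\|y_{-}\|^{2}\leq2t\Var U_{-}.$ By (\ref{split}) and the Schwarz inequality,
\[
 \tilde{y}(0)^{2}=(g-EU_{-})^{2}\leq(1+2t)\fb(\tilde{y})\leq3/4.
\]
Hence $\bar{\eta}^{j+1}(0)>0,$ and (\ref{iter}) gives $\eta^{j+1}(0)=1+\tilde{y}(0)$ and $\nu^{j+1}(0)=0.$ At dates $k\geq1$ we have $\nu^{j}-M\bar{\eta}^{j+1}=\hat{\nu}+R^{j+1}\delta^{0}.$ The atoms of $\cF_{k}$ have probability at least $2^{-n},$ so $R^{j+1}\delta^{0}$ is pointwise bounded by $2^{n/2}\sqrt{n}\,\vartheta.$ By (\ref{small}), $\hat{\nu}+R^{j+1}\delta^{0}$ is positive at these dates. So there $\eta^{j+1}=0$ and $\nu^{j+1}=\hat{\nu}+R^{j+1}\delta^{0},$ which completes the induction.

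Let $\delta^{*}$ be the orthogonal projection of $\delta^{0}$ on the kernel of $I+R.$ It is non-zero, because $(\delta^{0},y^{*})=-EU(\eta^{*})=1.$ As $\cH'$ has finite dimension,
\[
 \nu^{j}=\hat{\nu}+(-1)^{j}\delta^{*}+o(1).
\]
The element $y=\tilde{B}^{-1}\delta^{*}=2\delta^{*}/M$ realizes equality in $\tilde{B}\geq M/2,$ so it has $g=0$ in (\ref{split}). Hence $\tilde{y}(0)=-EU_{-}=(\delta^{0},y)=2\|\delta^{*}\|^{2}/M,$ and
\[
 \eta^{j+1}(0)=1+(-1)^{j}\,\frac{2\|\delta^{*}\|^{2}}{1+\vartheta^{2}}+o(1).
\]
Neither sequence converges. This completes the proof.

\end{document}
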